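# Exact Conditioning by Thinning, up to the Boundary, and Its Optimal Cost

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fuzzy set estimators average the responses that survive a random thinning of the sample. They are biased, most visibly at the boundary. This paper shows that the bias can be removed entirely when the sample size is a stopping time. Let $(X,Y)$ have an unknown density on $[0,1]^d\times[0,1]^q$, with known positive lower and upper bounds and known Hölder bounds of order $s$ in $x$ and $\beta$ in $y$. For every $x_0$ in the closed cube, a rule is constructed that reads $N$ observations and retains one response, whose law is exactly that of $Y$ given $X=x_0$. It satisfies

$$\mathbb P(N>t)=O\big(t^{-\alpha}(\log t)^{-\alpha/(2-2\alpha)}\big),\qquad \alpha=(2+d/s+q/\beta)^{-1}.$$

No exact procedure has a tail of smaller order at any density that satisfies the bounds with some slack. In particular, $\mathbb E N=\infty$ is unavoidable. The construction uses an equivalence valid in every i.i.d. model. For $0<\alpha<1/2$, a functional with values in a compact subinterval of $(0,1)$ is uniformly estimable at rate $n^{-\alpha}$ if and only if a coin with exactly that success probability can be simulated with uniform tail $O(t^{-\alpha})$.

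**Key words and phrases:** Fuzzy set regression estimator, boundary estimation, thinning, exact sampling, Bernoulli factory.

## 1 Introduction

Consider independent observations $Z_i=(X_i,Y_i)$, $i\ge1$, of a random vector $(X,Y)$ with regression function $r(x)=\mathbb E[Y|X=x]$. Fuzzy set estimation [4, 6] treats the observations that survive a random thinning as if they had been taken at the point of interest $x_0$. This paper asks whether a thinning can make that pretence exactly true, even at a boundary point, and how many observations this takes.

Fajardo [4] reduces the bias near an endpoint by narrowing the thinning function. At the endpoint itself, no thinning based on the covariates alone is unbiased. Indeed, if $X>0$ and $r$ is strictly increasing, every retained response has conditional mean larger than $r(0)$.

The known results on the law of the retained responses are approximations. The responses of the $k$ nearest neighbours among $n$ observations are within Hellinger distance $O(k^{1/2}(k/n)^{2/d})$ of a true conditional sample at smooth interior points [5, Theorem 3.5.2]. Bugni, Canay and Kim [2] obtain $O(k^{1/2}(k/n)^{1/d})$ under conditions that allow boundary points.

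With a fixed sample size, exactness is generally impossible; see Rosenblatt [14] for densities and Cui and Liu [3] for posterior sampling. Random sample sizes give unbiased estimators [13, 15], including in approximate Bayesian computation [17]. Those estimators take both signs, however, and cannot serve as retention probabilities. Jacob and Thiery [10] show that nonnegativity is a real obstruction in general.

Three main results are proved here.

1. **Estimation is equivalent to exact simulation** (Theorem 1). In any i.i.d. model, a functional with values in $[\varepsilon,1-\varepsilon]$ is uniformly estimable at rate $\rho(n)$ if and only if it is the exact success probability of a coin with $\mathbb P(N>t)=O(\rho(t))$ uniformly. The rate must be polynomially slower than $n^{-1/2}$, in the sense of Definition 2. For regression with $s$-smooth design and mean, the optimal tail is $t^{-s/(2s+d)}$ (Theorem 5).

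2. **Exact conditioning is possible** (Theorems 2 and 4). For densities with known positive lower and upper bounds, any known modulus of continuity suffices. Smoothness bounds in $x$ alone, or in $y$ alone, do not.

3. **Its optimal cost is determined, including the logarithm** (Theorems 2 and 3). On Hölder classes the optimal order is the one in the abstract, at interior and boundary points alike. It is smaller than the pointwise density estimation rate $t^{-\alpha}$ by a fractional power of $\log t$.

The closest precedents of the first result concern Bernoulli factories [11], where the observations are tosses of one coin. In that model, Nacu and Peres [12] and Holtz, Nazarov and Peres [8] relate the tail of $N$ to the smoothness of the functional. The proofs below borrow linear Bernoulli factories [9], randomized telescoping [13, 15], multilevel Monte Carlo [7] and Poisson product estimators [1].

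Section 2 contains the equivalence and the exact thinning rule. Section 3 contains the lower bounds, and Section 4 closes with some comments.

## 2 Exact thinning and boundary effects

Throughout, $C$ denotes a positive constant that may change from line to line. It depends only on the fixed parameters of the statement being proved.

### 2.1 Procedures and coins

Let $Z_1,Z_2,\dots$ be independent with law $P$, where $P$ belongs to a family $\mathcal P$ of laws on an arbitrary measurable space. Let $V=(V_1,V_2,\dots)$ be independent uniform variables on $[0,1]$, independent of the data.

**Definition 1.** A *procedure* consists of a stopping time $N$ for the filtration $\sigma(V,Z_1,\dots,Z_t)$, $t\geq 0$, and an output that is measurable at time $N$. The time $N$ must be finite almost surely under every $P\in\mathcal P$. Given $T:\mathcal P\to[0,1]$, a *$T$-coin* is a procedure whose output lies in $\{0,1\}$ and has mean $T(P)$ for every $P\in\mathcal P$.

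**Definition 2.** A function $\rho:[1,\infty)\to(0,\infty)$ is *admissible* if it is nonincreasing, tends to zero, and satisfies, for some $C$ and some $\gamma\in(0,1/2)$,

$$\rho(u)\le C(t/u)^\gamma\rho(t),\qquad 1\le u\le t. \tag{1}$$

Every nonincreasing $\tau\ge 0$ that tends to zero has an admissible majorant, for instance $\sup_{1\le u\le t}(u/t)^{1/4}(\tau(u)+1/u)$.

Costs will be measured by

$$c_t(N)=\mathbb E\min(1,N/t)=\frac1t\int_0^t\mathbb P(N>u)\,du\ \ge\ \mathbb P(N>t).$$

For admissible $\rho$, the bounds $\mathbb P(N>t)=O(\rho(t))$ and $c_t(N)=O(\rho(t))$ are equivalent by (1).

Subroutines always use fresh observations and fresh uniform variables. Suppose a procedure makes $R$ calls, each decided from the past and each having $c_t\le c$ conditionally on the past. Subadditivity of $\min(1,\cdot)$ gives

$$c_t(N)\le c\,\mathbb ER. \tag{2}$$

The following result of Huber [9] will be used.

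**Linear factory.** *For $K>1$ and $\varepsilon\in(0,1)$, there is an algorithm that turns independent $p$-coins into a $Kp$-coin whenever $Kp\le1-\varepsilon$. It does not know $p$, and it uses at most $9.5K/\varepsilon$ tosses on average.*

For $K\le1$, one toss suffices.

**Lemma 1.** *Suppose a subroutine produces independent copies of a real variable $W$.*

(a) *If $|W|\le B$ with $B\ge1$, and $\mathbb EW\in[\varepsilon,1-\varepsilon]$, then an $\mathbb EW$-coin can be produced from at most $C(B,\varepsilon)$ copies on average.*

(b) *If $\mathbb EW^2\le1$ and a copy uses at most $n$ observations on average, then one can produce $\zeta\in\{-1,0,1\}$ with*

$$\mathbb E\zeta=\mathbb EW/32,\qquad c_t(N)\le C\min\{1,(n/t)^{1/2}\}.$$

*Neither construction uses any other knowledge of the law of $W$.*

*Proof.* (a) Put $T=\mathbb EW$. One copy gives a coin of probability $(B-T)/(2B)$. Multiplying by $2$ with the linear factory gives $1-T/B\le1-\varepsilon/B$. Take the complement and multiply by $B$.

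(b) Let $I_0=(0,1]$ and $I_l=(2^{l-1},2^l]$ for $l\ge1$. For $\sigma=\pm1$, put

$$p_{l,\sigma}=2^{-l}\,\mathbb E\big[|W|\,\mathbb 1\{\sigma W\in I_l\}\big]\le4^{1-l}.$$

One copy of $W$ gives a $p_{l,\sigma}$-coin. Choose $\sigma$ uniformly, and choose $l\ge0$ with probability $2^{-l-1}$. Produce a coin of probability $4^lp_{l,\sigma}/8\le1/2$, and let $\zeta$ be $\sigma$ times its value. Then

$$\mathbb E\zeta=\frac1{32}\sum_{l,\sigma}\sigma2^lp_{l,\sigma}=\frac{\mathbb EW}{32}.$$

Given $l$, Wald's identity bounds the mean number of observations by $C4^ln$. Hence $c_t(N)\le\sum_l2^{-l}\min(1,C4^ln/t)$, which gives the claim. □

### 2.2 Estimation rates and exact coins

**Theorem 1.** *Let $\mathcal P$ be any family of laws, let $T:\mathcal P\to[\varepsilon,1-\varepsilon]$ with $\varepsilon>0$, and let $\rho$ be admissible. The following are equivalent.*

(a) *There are estimators $\hat T_n$, based on $n$ observations, with*
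$$\sup_{P}\big(\mathbb E_P[\hat T_n-T(P)]^2\big)^{1/2}=O(\rho(n)).$$

(b) *There is a $T$-coin with $\sup_P\mathbb P_P(N>t)=O(\rho(t))$.*

*The constant in (b) depends only on $\varepsilon$, $\rho$ and the constant in (a).*

*Proof.* In each direction, rescale $\rho$ so that the hypothesis holds with constant one.

*(a) implies (b).* For $j\ge1$, let $n_j$ be the least positive integer with $\rho(n_j)\le2^{-j}$. Put $\hat T^{(j)}=\hat T_{n_j}$ and $\hat T^{(0)}=0$. The variable

$$W_j=2^j\big(\hat T^{(j)}-\hat T^{(j-1)}\big)/3$$

uses $n_j$ observations and satisfies $\mathbb EW_j^2\le1$. Moreover, $T=3\sum_{j\ge1}2^{-j}\mathbb EW_j$.

Choose $j$ with probability $2^{-j}$ and apply Lemma 1(b) to $W_j$. Then $96\zeta$ is a bounded unbiased estimator of $T$, and

$$c_t(N)\le C\sum_{j\ge1}2^{-j}\min\{1,(n_j/t)^{1/2}\}.$$

The terms with $2^{-j}\le\rho(t)$ sum to at most $2\rho(t)$. Those with $n_j=1$ sum to at most $t^{-1/2}\le C\rho(t)$. For the remaining terms, $1\le n_j-1\le t$ and

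$$2^{-j}<\rho(n_j-1)\le C(t/n_j)^\gamma\rho(t).$$

They therefore contribute at most

$$C\sum_{2^j<1/\rho(t)}2^{-j}\big(2^j\rho(t)\big)^{1/(2\gamma)}\le C\rho(t),$$

because $1/(2\gamma)>1$. Lemma 1(a) and (2) now give the required coin.

*(b) implies (a).* Let $O$ be the output of the coin and let $J=\lfloor\log_2n\rfloor$. Put

$$T_0=\mathbb P(O=1,\ N\le1),\qquad T_j=\mathbb P(O=1,\ 2^{j-1}<N\le2^j),\quad j\ge1.$$

Then $T_j\le C\rho(2^j)$ and $0\le T-\sum_{j\le J}T_j\le C\rho(n)$. A run aborted after $2^j$ observations reveals the event that defines $T_j$. Its mean length is at most $\ell_j=C2^j\rho(2^j)$.

Put $\sigma=1/2-\gamma$. Give level $j$ the budget $B_j=(1-2^{-\sigma})\,n\,2^{-\sigma(J-j)}$, so that $\sum_{j\le J}B_j\le n$. At level $j$, make $R_j=\lfloor B_j/(2\ell_j)\rfloor$ aborted runs and estimate $T_j$ by the relative frequency. Use the estimate $0$ instead if $R_j=0$ or if the budget would be exceeded.

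The total length of these runs has mean at most $B_j/2$ and variance at most $2^jB_j/2$. The budget is therefore exceeded with probability at most $2^{j+1}/B_j$. For $R_j\ge1$, the mean squared error at level $j$ is at most

$$T_j/R_j+T_j^2\,2^{j+1}/B_j\le C\rho(2^j)^2\,2^j/B_j.$$

The last bound also holds for $R_j=0$, since then $B_j\le C2^j$. By (1), its square root is at most $C\rho(n)2^{-\sigma(J-j)/2}$. Adding the estimates and applying Minkowski's inequality proves (a). Averaging over $V$ removes the randomization without increasing the risk. □

The coin is built from the estimators by an explicit rule. If they depend measurably on a parameter, so does the coin.

### 2.3 The boundary problem and its exact thinning rule

Fix $d,q\ge1$, $s,\beta>0$ and $L>1$. A function on $[0,1]$ is called $(s,L)$-Hölder if its derivative of order $p=\lceil s\rceil-1$ exists and is Hölder continuous with exponent $s-p$ and constant $L$. Let $\mathcal F(L)$ be the class of densities $f$ of $(X,Y)$ on $[0,1]^d\times[0,1]^q$ that satisfy the following conditions.

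**C1** $\ 1/L\le f\le L$.

**C2** $\ f$ is $(s,L)$-Hölder in each coordinate of $x$, the other coordinates being fixed.

**C3** $\ f$ is $(\beta,L)$-Hölder in each coordinate of $y$, the other coordinates being fixed.

**Definition 3.** Fix $x_0\in[0,1]^d$. A procedure is *exact* on a class of densities if, for every $f$ in the class, its output has density $f(x_0,\cdot)/f_X(x_0)$. It is a *thinning rule* if the output is always one of $Y_1,\dots,Y_N$.

Put

$$D=d+\frac{qs}\beta,\qquad\alpha=\frac s{2s+D},\qquad\kappa=\frac\alpha{2-2\alpha},\qquad\rho_*(t)=t^{-\alpha}(\log et)^{-\kappa}.$$

The function $\rho_*$ is admissible, and

$$\alpha(1+2\kappa)=2\kappa. \tag{3}$$

Let $K$ be a polynomial on $[0,1]$, extended by zero, with $\int K=1$ and $\int u^iK(u)\,du=0$ for all integers $1\le i<\max(s,\beta)$. At a point $z\in[0,1]$ and with a width $h\le1/2$, use the one-sided kernel $h^{-1}K(\pm(\cdot-z)/h)$, with the plus sign when $z\le1/2$. Its support lies in $[0,1]$.

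Let $K_{j,y}$ be the product of these kernels at $(x_0,y)$, with width $2^{-j-1}$ in each coordinate of $x$ and width $2^{-js/\beta-1}$ in each coordinate of $y$. From now on, write

$$a_j=2^{-js},\qquad n_j=2^{j(2s+D)},$$

so that $a_j=n_j^{-\alpha}$. Taylor's formula, applied one coordinate at a time, gives $|\mathbb EK_{j,y}(Z)-f(x_0,y)|\le Ca_j$. Also, $|K_{j,y}|\le C2^{jD}$, and its support has volume at most $2^{-jD}$.

Hence, for a sufficiently large $C_1$, the functions $G_{j,y}=(K_{j,y}-K_{j-1,y})/(C_1a_j)$ and their means $\theta_j(y)=\mathbb EG_{j,y}(Z)$ satisfy

$$|\theta_j(y)|\le1,\qquad\mathbb EG_{j,y}(Z)^2\le n_j,\qquad|G_{j,y}|\le a_jn_j. \tag{4}$$

For every $j_0\ge 0$,

$$f(x_0,y)=\mathbb EK_{j_0,y}(Z)+C_1\sum_{j>j_0}a_j\theta_j(y). \tag{5}$$

Theorem 1 and ordinary rejection sampling already give an exact procedure with tail $O(t^{-\alpha})$. The logarithmic gain comes from scoring many candidates on the same observations. Define

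$$\omega=\tfrac12\min(s,qs/\beta),\quad\eta=\frac\omega{40},\quad A_j=j^\kappa,\quad M_j=\lceil2^{\omega j}\rceil,\quad\lambda_j=\frac{n_j}{\eta jA_j^2},$$

and consider only $j$ so large that $\eta jA_ja_j\le1$.

**Definition 4.** The *search step at level $j$* takes independent uniform candidates $y_1,\dots,y_{M_j}\in[0,1]^q$ and reads a Poisson$(\lambda_j)$ number of fresh observations $Z_i$. It computes the weights

$$w(y)=\prod_i\Big(1+\frac{G_{j,y}(Z_i)}{A_j\lambda_j}\Big),$$

which are nonnegative by (4). If $\sum_lw(y_l)\le4M_j$, it returns $y_l$ with probability $w(y_l)/(4M_j)$. In all remaining cases it returns nothing.

By symmetry, the returned point has sub-probability density $p_j/4$, where

$$p_j(y)=\mathbb E\big[w(y)\mathbb 1\{\Sigma_y\le4M_j\}\big],\qquad\Sigma_y=w(y)+\sum_{l=2}^{M_j}w(y_l).$$

The next lemma shows that $p_j=1+\theta_j/A_j+O(A_j^{-2})$, with an error that can itself be simulated exactly.

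**Lemma 2.** *Under (C1)–(C3), the quantity*

$$\chi_j(y)=A_j^2\big(1+\theta_j(y)/A_j-p_j(y)\big)$$

*has an unbiased estimator with second moment at most $C_2^2$ that uses at most $Cn_j$ observations on average. The constants do not depend on $j$, $y$, $x_0$ or $f$.*

*Proof.* Drop the index $j$ from $A_j$, $M_j$ and $\lambda_j$, and put $\mu=\theta_j(y)/A$. For a Poisson$(\lambda)$ number of observations and a bounded function $v$,

$$\mathbb E\prod_i(1+v(Z_i))=\exp(\lambda\,\mathbb Ev(Z)). \tag{6}$$

Thus $\mathbb Ew(y)=e^\mu<3$, and

$$\chi_j(y)=A^2\,\mathbb E\big[w(y)\mathbb 1\{\Sigma_y>4M\}\big]-A^2(e^\mu-1-\mu). \tag{7}$$

Consider the first term. Since $(1+v)^4-1\le4v+11v^2$ for $|v|\le1$, relations (4) and (6) give $\mathbb Ew(y)^4\le e^{4+11\eta j}$.

Given the candidates, two weights are independent when the corresponding functions $G$ have disjoint supports. Among $y,y_2,\dots,y_M$, the expected number of ordered pairs with overlapping supports is at most $M+CM^22^{-jqs/\beta}\le CM$. Chebyshev's inequality, applied conditionally on the candidates, yields

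$$\mathbb P(\Sigma_y>4M)\le Ce^{11\eta j/2}/M.$$

By the Cauchy–Schwarz inequality,

$$A^4\,\mathbb E\big[w(y)^2\mathbb 1\{\Sigma_y>4M\}\big]\le Cj^{4\kappa}e^{9\eta j}2^{-\omega j/2}\le C,$$

because $9/40<(\log2)/2$. The first term of (7) is therefore estimated by simulating $A^2w(y)\mathbb 1\{\Sigma_y>4M\}$, with $y_2,\dots,y_M$ generated from $V$. This uses $\lambda\le Cn_j$ observations on average.

For the second term, read a Poisson$(n_j)$ number of observations. Put $v=G_{j,y}/(An_j)$ and

$$U=\prod_i(1+v(Z_i))-1-\sum_iv(Z_i).$$

Then $\mathbb EU=e^\mu-1-\mu$. Let $\sigma^2=n_j\mathbb Ev(Z)^2\le A^{-2}$. The product has variance $e^{2\mu}(e^{\sigma^2}-1)$, the sum has variance $\sigma^2$, and their covariance is $e^\mu\sigma^2$. Therefore

$$\operatorname{Var}U=e^{2\mu}\big(e^{\sigma^2}-1-\sigma^2\big)+(e^\mu-1)^2\sigma^2\le CA^{-4}.$$

Since also $|\mathbb EU|\le CA^{-2}$, the variable $A^2U$ has bounded second moment. Subtracting it from the first estimator proves the lemma. □

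**Theorem 2.** *For every $x_0\in[0,1]^d$, there is a thinning rule that is exact on $\mathcal F(L)$ and satisfies*

$$\sup_{f\in\mathcal F(L)}\mathbb P_f(N>t)\le C\,t^{-\alpha}(\log et)^{-\kappa},\qquad t\ge1.$$

*The constant depends only on $d,q,s,\beta,L$.*

*Proof.* *Step 1: a mixture representation.* Put $C_3=32C_2$. Apply Lemma 1(b) to the estimator of Lemma 2 divided by $C_2$, and then toss a coin of probability $(1+\zeta)/2$. The result is a coin with

$$\text{success probability }\ \pi_j(y)=\tfrac12\big(1+\chi_j(y)/C_3\big),\qquad c_t\le C\min\{1,(n_j/t)^{1/2}\}.$$

Substituting $\theta_j=A_jp_j-A_j+\chi_j/A_j$ in (5) gives

$$f(x_0,y)=4L\,\pi_0(y)+\sum_{j>j_0}4C_1a_jA_j\,\frac{p_j(y)}4+\sum_{j>j_0}\frac{2C_1C_3a_j}{A_j}\,\pi_j(y), \tag{8}$$

where

$$4L\,\pi_0(y)=\mathbb EK_{j_0,y}(Z)-C_1\sum_{j>j_0}a_j(A_j+C_3/A_j).$$

Fix $j_0$ so large that $|4L\pi_0(y)-f(x_0,y)|\le1/(2L)$ throughout the class. Require also that $\eta jA_ja_j\le1$ and $\lambda_{j+1}\ge2\lambda_j\ge2$ for $j>j_0$. Then $\pi_0(y)\in[1/(8L^2),1/2]$, and $\pi_0(y)$ has a bounded unbiased estimator based on one observation. Lemma 1(a) gives a $\pi_0(y)$-coin of bounded mean cost.

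*Step 2: the procedure.* The coefficients $4L$, $4C_1a_jA_j$ and $2C_1C_3a_j/A_j$ in (8) are known and have a finite sum $\Omega$. A *round* selects one term of (8), with probability proportional to its coefficient.

- For a term $p_j/4$, it performs the search step at level $j$.
- For a term $\pi_j$, including $j=0$, it takes one uniform candidate $y$ and returns it if a $\pi_j(y)$-coin succeeds.

By (8), a round returns a point with sub-probability density $f(x_0,\cdot)/\Omega$. Repeating rounds until a point is returned gives an exact procedure. The expected number of rounds is at most $L\Omega$.

*Step 3: its cost.* By (2),

$$c_t(N)\le\frac Ct+C\sum_{j>j_0}a_jA_j\min\Big(1,\frac{\lambda_j}t\Big)+C\sum_{j>j_0}\frac{a_j}{A_j}\min\Big(1,\sqrt{\frac{n_j}t}\Big).$$

Clearly $a_j/A_j\le C\rho_*(n_j)$. By (3),

$$\rho_*(\lambda_j)\asymp a_j\,j^{\alpha(1+2\kappa)-\kappa}=a_jA_j.$$

Any sequence with $t_{j+1}\ge2t_j\ge2$ satisfies

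$$\sum_j\rho_*(t_j)\min\{1,(t_j/t)^{1/2}\}\le C\rho_*(t).$$

To see this, use (1) when $t_j\le t$, and use $\rho_*(t_j)\le(t/t_j)^\alpha\rho_*(t)$ when $t_j>t$. Applying this bound to $(\lambda_j)$ and $(n_j)$ gives $c_t(N)\le C\rho_*(t)$.

*Step 4: observed responses as candidates.* Product kernels in $y$ estimate the marginal density $f_Y(y)\in[1/L,L]$ with root mean squared error $O(n^{-\alpha'})$, uniformly in $y$ and $f$. Here

$$\alpha'=\frac{\beta}{2\beta+q}\in(\alpha,1/2).$$

After clipping the estimate to $[1/L,L]$, the same rate holds for $T_y=1/(2Lf_Y(y))\in[1/(2L^2),1/2]$. Theorem 1 supplies $T_y$-coins with $c_t\le Ct^{-\alpha'}$, uniformly in $y$.

Read an observation $(X,Y)$, toss a $T_Y$-coin using later observations, and keep $Y$ on success. After $2L$ trials on average, this produces an observed response that is exactly uniform and independent of the past. Generate all candidates of Step 2 in this way.

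The law of the output is unchanged, and the output is now an observed response. Since $\omega<s$, the expected total number of candidates is at most $C(1+\sum_ja_jA_jM_j)<\infty$. By (2), the extra cost is at most $Ct^{-\alpha'}\le C\rho_*(t)$. □

**Corollary 1.** *Assume (C1)–(C3). Run the rule of Theorem 2 successively $k$ times, and let $\tilde r_k(x_0)$ be the mean of the $k$ retained responses. For every $x_0\in[0,1]^d$, these responses are an i.i.d. sample from the law of $Y$ given $X=x_0$. In particular,*

$$\mathbb E[\tilde r_k(x_0)]=r(x_0),\qquad\operatorname{Var}[\tilde r_k(x_0)]=\operatorname{Var}[Y|X=x_0]/k.$$

*The total number of observations exceeds $t\geq 1$ with probability at most $Ck\rho_*(t)$.*

*Proof.* Successive runs are independent, and (2) bounds their total cost. □

## 3 Optimality of the stopping time

The lower bounds apply to all procedures, whether or not they are thinning rules. They follow from a change of measure in which the perturbation is selected by the output.

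Fix a procedure with output $O$ and a law $P\in\mathcal P$, and put $\tau(t)=\mathbb P_P(N>t)$. Let $u_1,\dots,u_m$ be functions with $|u_i|\le1/2$ and $\mathbb E_Pu_i=0$, such that the laws $P_i^\pm=(1\pm u_i)P$ belong to $\mathcal P$. Suppose that disjoint measurable sets $B_1,\dots,B_m$ satisfy

$$\sum_i\mathbb P_{P_i^\pm}(O\in B_i)=\mathbb P_P\Big(O\in\bigcup_iB_i\Big)\pm\delta. \tag{9}$$

For real $n\ge1$, let $E=\{N\le n,\ O\in\bigcup_iB_i\}$. On $E$, let $I$ be the index with $O\in B_I$, and put

$$S=\sum_{l\le N}u_I(Z_l),\qquad Q=\sum_{l\le N}u_I(Z_l)^2.$$

**Lemma 3.** *For every $\nu\in(0,1]$,*

$$\nu\delta\le\tau(n)+\mathbb E_P\big[\min\{1,\ Q+\nu\min(\nu,|S|)\}\,\mathbb 1_E\big].$$

*Proof.* Let $\Lambda^\pm=\prod_{l\le N}(1\pm u_I(Z_l))$. Change measure on each event $\{N\le n,\ O\in B_i\}$ and sum over $i$. By (9),

$$\mathbb E_P[\Lambda^\pm\mathbb 1_E]\le\mathbb P_P(E)+\tau(n)\pm\delta.$$

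Put $\Lambda=\frac{1-\nu}2\Lambda^++\frac{1+\nu}2\Lambda^-$. Averaging the two inequalities with these weights gives

$$\nu\delta\le\tau(n)+\mathbb E_P[(1-\Lambda)\mathbb 1_E].$$

Since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we have $\Lambda\ge e^{-Q}(\cosh S-\nu\sinh S)$. The function in parentheses is convex, so it is at least its tangent $1-\nu S$. It is also at least $\sqrt{1-\nu^2}\ge1-\nu^2$. Hence $1-\Lambda\le Q+\nu\min(\nu,|S|)$, and trivially $1-\Lambda\le1$. □

The perturbations are built from two fixed smooth functions. The first, $\varphi:\mathbb R^d\to[0,1]$, is supported in $[-1,1]^d$ and has $\varphi(0)=1$. The second, $\psi:\mathbb R^q\to[-1,1]$, is supported in $(0,1)^q$, has integral zero, and equals one on a cube $B$ of volume $|B|>0$.

For $1/h$ an integer, divide $[0,1]^q$ into $m=h^{-q}$ cells $y_i+[0,h]^q$, and set

$$v_i(x,y)=a\,\varphi\Big(\frac{x-x_0}b\Big)\psi\Big(\frac{y-y_i}h\Big),\qquad u_i=v_i/f,\qquad B_i=y_i+hB. \tag{10}$$

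The functions $f\pm v_i$ have the same $X$-marginal as $f$. A procedure that is exact at $f$ and at all $f\pm v_i$ therefore satisfies (9) with $\delta=a|B|/f_X(x_0)$.

Let $H$ be the event that $|X_l-x_0|_\infty\le b$ for some $l\le N$. Outside $H$, both $S$ and $Q$ vanish.

**Theorem 3.** *Let $1\le L'<L$. There is $c>0$, depending only on $d,q,s,\beta,L,L'$, with the following property. For every $x_0\in[0,1]^d$, every procedure that is exact on $\mathcal F(L)$, and every $f\in\mathcal F(L')$,*

$$\limsup_{t\to\infty}\ t^\alpha(\log t)^\kappa\,\mathbb P_f(N>t)\ \ge\ c.$$

*In particular, $\mathbb E_fN^p=\infty$ for every $p>\alpha$.*

*Proof.* Suppose that $\vartheta>0$ and $\tau(t)\le\vartheta\rho_*(t)$ for all large $t$. We bound $\vartheta$ from below. Integrating the tail and using $\alpha<1/2$ gives, for all large $t$,

$$\mathbb E[N\wedge t]\le C\vartheta\,t\rho_*(t),\qquad\mathbb E\sqrt{N\wedge t}\le C\vartheta\sqrt t\,\rho_*(t). \tag{11}$$

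In (10), let $h\to0$ and take

$$b=h^{\beta/s},\qquad n=b^{-(2s+D)},\qquad a=c_0b^s=c_0n^{-\alpha}.$$

If $c_0$ is small enough, then $f\pm v_i\in\mathcal F(L)$, $|u_i|\le La\le1/2$ and $\mathbb Eu_i^2\le1/n$. Also, $m\le n$ and $\delta\ge c_0|B|n^{-\alpha}/L$.

Put $\ell=\log n$. Bernstein's inequality and a union bound show that, outside an event of probability at most $1/n$,

$$\Big|\sum_{l\le t}u_i(Z_l)\Big|\le C\big(\sqrt{t\ell/n}+a\ell\big),\qquad\sum_{l\le t}u_i(Z_l)^2\le C\big(t/n+a^2\ell\big)$$

for all $i\le m$ and all integers $t\le n$.

Choose $\nu=\ell^{-\kappa}$ and $n'=\nu^2n/\ell$, so that $\nu=\sqrt{n'\ell/n}$. On $E$, outside the exceptional event,

$$Q\le C\Big(\frac{N\wedge n}n+a^2\ell\Big),\qquad\min(\nu,|S|)\le C\sqrt{\frac{(N\wedge n')\ell}n}+Ca\ell\,\mathbb 1_H.$$

Lemma 3 and (11) now yield

$$\delta\le C\vartheta\Big[\frac{\rho_*(n)}\nu+\nu\rho_*(n')\Big]+C\Big[\frac1{n\nu}+\frac{a^2\ell}\nu+a\ell\,\mathbb P(H)\Big].$$

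In the first bracket, $\rho_*(n)/\nu\le n^{-\alpha}$, and by (3),

$$\nu\rho_*(n')\le Cn^{-\alpha}\ell^{\alpha(1+2\kappa)-2\kappa}=Cn^{-\alpha}.$$

The second bracket is $o(n^{-\alpha})$, because $\mathbb P(H)\le\tau(b^{-d/2})+Cb^{d/2}$ is bounded by a negative power of $n$.

Multiplying by $n^\alpha$ and letting $h\to0$ gives $c_0|B|/L\le C\vartheta$. This proves the first claim. The second follows from Markov's inequality. □

The next result shows which prior information makes exactness possible at all.

**Theorem 4.** *Fix $x_0\in[0,1]^d$.*

(a) *On any class of densities that satisfy (C1) and share a modulus of continuity, there is an exact thinning rule with $\sup_f\mathbb P_f(N>t)\to0$.*

(b) *No procedure is exact on the class of all infinitely differentiable densities satisfying (C1) and (C2). The same is true with (C3) in place of (C2).*

*Proof.* (a) Clipped kernel estimates of

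$$T_y=\frac{f(x_0,y)}{2L^2f_Y(y)}\in\Big[\frac1{2L^4},\frac12\Big]$$

are consistent in mean square, uniformly in $f$ and $y$. Their error has an admissible majorant, so Theorem 1 gives $T_y$-coins with uniformly vanishing tails. Read an observation, retain its response $Y$ if a $T_Y$-coin succeeds, and repeat until the first success. The output has density proportional to $f(x_0,\cdot)$, and (2) bounds the cost.

(b) Suppose that an exact procedure exists, and take $f\equiv1$. Since $N$ is finite, $\mathbb P(H)\to0$ as $b\to0$.

If (C3) is dropped, take $a=c_0b^s$ with $c_0$ small. Then $1\pm v_i$ belongs to the class for every $h$. Fix $b$ and $n$, and let $h\to0$. With probability tending to one, the first $n$ responses lie in distinct cells, and in that case $Q+|S|\le2a\mathbb 1_H$ on $E$. Lemma 3 with $\nu=1$ gives

$$a|B|\le\tau(n)+2a\,\mathbb P(H).$$

Letting $n\to\infty$ gives $|B|\le2\mathbb P(H)$, which is false for small $b$.

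If (C2) is dropped, take $h=1$ and a small fixed $a$. Then $1\pm v_1$ belongs to the class for every $b$. Lemma 3 with $\nu=1$ gives $a|B|\le\tau(n)+\mathbb P(H)$. This fails for large $n$ and small $b$. □

If only the regression function is required, no smoothness in the response is needed. For $L>2$, let $\mathcal R$ be the family of laws on $[0,1]^d\times[0,1]$ such that

- $1/L\le f_X\le L$ and $1/L\le r\le1-1/L$;
- $f_X$ and $rf_X$ are $(s,L)$-Hölder in each coordinate.

**Theorem 5.** *Let $\alpha_0=s/(2s+d)$ and $x_0\in[0,1]^d$. There is a procedure with output in $[0,1]$ that is unbiased for $r(x_0)$ on $\mathcal R$ and satisfies*

$$\sup_{P\in\mathcal R}\mathbb P_P(N>t)\le Ct^{-\alpha_0},\qquad t\ge 1.$$

*No procedure with output in $[0,1]$ that is unbiased on $\mathcal R$ has tail $o(t^{-\alpha_0})$, even at the single law under which $X$ is uniform and $Y$ is an independent fair coin.*

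*Proof.* The one-sided product kernels, with width of order $n^{-1/(2s+d)}$, estimate $f_X(x_0)$ and $r(x_0)f_X(x_0)$ with root mean squared error $O(n^{-\alpha_0})$. Their ratio, with the denominator clipped to $[1/L,L]$, estimates $r(x_0)$ at the same rate. Theorem 1 gives the first claim.

For the second, turn the output into a coin with the same mean. Apply Lemma 3 at the stated law, with $m=1$, $B_1=\{1\}$, $\nu=1$ and

$$u_1(x,y)=a\,\varphi\Big(\frac{x-x_0}b\Big)(2y-1),\qquad a=c_0b^s,\qquad n=b^{-(2s+d)}.$$

For small $c_0$, the perturbed laws lie in $\mathcal R$, $\mathbb Eu_1^2\le1/n$, and $\delta=c_0n^{-\alpha_0}/2$. Split $E$ according to the events $\{N\le1\}$ and $\{2^{j-1}<N\le2^j\}$. Wald's identities and the Cauchy–Schwarz inequality give

$$\delta\le\tau(n)+\frac{\mathbb E[N\wedge n]}n+\frac1{\sqrt n}+\sum_{j\ge1:\ 2^j\le2n}\Big(\frac{\tau(2^{j-1})\,\mathbb E[N\wedge2^j]}n\Big)^{1/2}.$$

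If $\tau(t)=o(t^{-\alpha_0})$, the right side is $o(n^{-\alpha_0})$, because $\alpha_0<1/2$. This is a contradiction as $b\to0$. □

## 4 Final remarks

Under (C1)–(C3), thinning removes the boundary effect completely, provided retention may depend on the responses and the sample size may be random. The resulting estimator is an ordinary mean of observed responses. It has zero bias and the variance of a true conditional sample, and any finite-sample guarantee for i.i.d. data holds for the retained responses without an error term.

The optimal order of the cost is the same at a corner of the cube as at its centre. For one covariate and two derivatives, the smoothness considered in [4], the optimal tail for an unbiased regression estimate with values in $[0,1]$ is $t^{-2/5}$.

Exactness has an unavoidable price. Regularity bounds must be known in advance, and the number of observations has infinite mean. Moreover, the cost cannot adapt to additional smoothness, since Theorem 3 applies even to the uniform density.

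The lower bounds concern the upper limit of the tail, and do not exclude smaller values along a sparse sequence of times. The optimal dependence on $k$ in Corollary 1 is not determined here.
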